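# The worst-case convergence rate of the vertex-exchange algorithm for locally optimal experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence rate of Böhning's vertex-exchange algorithm, known in optimization as the pairwise Frank–Wolfe algorithm. Existing rate estimates depend on the number of design points and give no information on continuous design spaces. We prove that the error after $k$ iterations is $O(k^{-1/2})$ on every compact design space. We also prove that this order is attained, for the D- and the A-criterion, by a smooth three-parameter model on an interval whose optimal design is unique and nondegenerate. The algorithm can therefore be quadratically slower than the vertex-direction algorithm it was designed to accelerate. A small change of the step size restores the rate $O(1/k)$. Finally, we show that on every nondegenerate problem on an interval, $1/k$ is the exact worst-case order of this modified algorithm and of the algorithms of Fedorov and Atwood.

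## 1 Introduction

This paper is about the computation of locally optimal experimental designs for a parametric model $f(x,\theta)$. Given a reference parameter $\bar\theta$ and an error covariance $\varsigma$, an experiment at a point $x$ of the design space $X$ carries the information
$$m(x):=D_\theta f(x,\bar\theta)^\top\varsigma^{-1}D_\theta f(x,\bar\theta).$$
A design is an element of the set $\Xi(X)$ of probability measures on $X$. For a convex design criterion $\Psi$, the task is to solve
$$\min_{\xi\in\Xi(X)}\Psi(M(\xi)),\qquad M(\xi):=\int_X m(x)\,\mathrm d\xi(x).\tag{1.1}$$

Many algorithms for (1.1) first find a worst violator of the optimality condition and differ only in how they use it. Fedorov's vertex-direction algorithm [5] moves the design towards the violator. Atwood [2] also allows moves away from the least useful support point. Böhning's vertex-exchange algorithm [3] transfers weight directly from that support point to the violator. Adaptive discretization algorithms [16, 19] add the violator to the support and reoptimize all weights.

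Böhning's exchange step is also the basic operation of the cocktail algorithm [20] and of the randomized exchange algorithm [8]. His algorithm coincides with the Mitchell–Demyanov–Malozemov algorithm [13] for nearest-point problems, and with the pairwise Frank–Wolfe algorithm [10] in general.

Schmid, Seufert and Bortz [16] raised the question of convergence rates for this family of design algorithms. For adaptive discretization, they proved the rate $O(1/k)$, and a linear rate if $X$ is finite and $\Psi$ is strongly convex. Methods that reoptimize all weights are also known to converge linearly on continuous spaces under nondegeneracy conditions [14]. The algorithms of Fedorov and Atwood converge at the rate $O(1/k)$ [9, 10, 17], and the latter converges linearly on finite design spaces [1].

For the vertex-exchange algorithm, the obstacle is the so-called swap steps. These relocate an entire atom of the design, so they may neither make noticeable progress nor shrink the support. Lacoste-Julien and Jaggi [10] account for them at the price of a factor $3|X|!+1$ in the number of iterations, and later works avoid them by changing the algorithm [15, 18]. To the best of our knowledge, no rate was known for the unchanged algorithm on a general compact design space. Nor was it known whether swap steps can really worsen the order of convergence.

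### 1.1 Contributions of this paper

Write $h_k$ for the optimality error after $k$ iterations. Our main result is that the worst-case order of the vertex-exchange algorithm is
$$h_k\asymp k^{-1/2}.\tag{1.2}$$

The upper bound (Theorem 3.4) holds on every compact design space. For the D-criterion, its constants depend only on the number of parameters and on the error and support size of the initial design (Corollary 3.5). On finite design spaces, the same argument replaces the factorial in [10] by $|X|+1$ (Corollary 3.6).

The lower bound (Theorem 4.2) holds for one fixed smooth model with three parameters and one output, on $[-1,1]$ and on all sufficiently fine grids. It covers the D-criterion, the A-criterion and the squared Euclidean distance, with any tie-breaking. For every small $\varepsilon$, we give a seven-point initial design from which at least $c\varepsilon^{-2}$ iterations are needed to reach the error $\varepsilon$. In this run, one atom travels back and forth between two regions and sheds a tiny fragment in every round. The algorithm then has to move all earlier fragments, one at a time, in every later round.

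This mechanism suggests a safeguard: never take more than half of an atom unless all of it is taken. With it, the rate becomes $O(1/k)$ (Theorem 3.7). On every nondegenerate problem on an interval, this order is exact for the safeguarded algorithm and for the algorithms of Fedorov and Atwood (Theorem 4.3).

Some ingredients have precursors. The observation that a long sequence of boundary steps forces the gradient to change underlies Lin's convergence proof for support vector machine training [11]. List and Simon [12] obtain rates for such quadratic programs, with constants depending on the number of variables. Garber and Meshi [6] prevent small weights by means of dyadic step sizes. The comparison of $\sum\gamma_k$ with $\sum\gamma_k^2$ in Theorem 4.3 goes back to Canon and Cullum [4].

As in [7], our lower bounds are worst-case statements in which the initial point depends on the target accuracy. We do not claim that a single run has the order (1.2) for all $k$, and we do not treat the hybrid algorithms [8, 20].

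### 1.2 Conventions on notation

The number of parameters is $d$. Symmetric matrices carry the scalar product $\langle A,B\rangle:=\operatorname{tr}(AB)$, its norm $|\cdot|$, and the Löwner order. We write $\Psi_0(M):=-\log\det M$ for the D-criterion and $\Psi_p(M):=(\operatorname{tr}M^{-p})^{1/p}$ for $p>0$, both with the value $\infty$ at singular matrices. Thus $\Psi_1$ is the A-criterion. The optimal value of (1.1) is $\Psi^*$. For iterates $\xi^k$, we set
$$M_k:=M(\xi^k),\qquad h_k:=\Psi(M_k)-\Psi^*,\qquad n_0:=|\operatorname{supp}\xi^0|.$$

## 2 Setting and preliminaries

### 2.1 Setting

**Condition 2.1.**

(i) $X$ is a compact metric space, and $m$ is a continuous map from $X$ to the cone of positive semidefinite $d\times d$ matrices.

(ii) $\Psi$ is a convex, lower semicontinuous function from this cone to $\mathbb R\cup\{\infty\}$. Its domain is open relative to the cone, and there $\Psi$ is differentiable with a gradient that is Lipschitz continuous on compact sets.

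(iii) The initial design $\xi^0$ has finite support, and $\Psi(M(\xi^0))<\infty$.

Part (ii) holds for all $\Psi_p$ with $p\in[0,\infty)$ and for their two-stage versions [16, Propositions 2.12 and 2.15]. The sensitivity function is
$$\psi(M,x):=\langle\nabla\Psi(M),m(x)-M\rangle.$$
For every design $\xi$ with finite criterion value, the definition and the convexity of $\Psi$ give
$$\int_X\psi(M(\xi),x)\,\mathrm d\xi(x)=0,\qquad \Psi(M(\xi))-\Psi^*\le-\min_{x\in X}\psi(M(\xi),x).\tag{2.1}$$

The sublevel set $\mathcal M_0:=\{M\in M(\Xi(X)):\Psi(M)\le\Psi(M_0)\}$ is compact and convex. Let $L$ be a Lipschitz constant of $\nabla\Psi$ on it, and fix a positive number $\Lambda\ge L\cdot(\operatorname{diam}m(X))^2$.

The following nondegeneracy condition is used only in Section 4.

**Condition 2.2.** $X=[-1,1]$ and $m$ is of class $C^2$. There is an optimal design $\xi^*$ with support points $c_1,\dots,c_s$, where $s\ge2$, such that:

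(i) the matrices $m(c_i)$ are linearly independent;

(ii) $M^*:=M(\xi^*)$ is positive definite, and near $M^*$ the criterion is of class $C^2$ with positive definite Hessian;

(iii) $q:=\psi(M^*,\cdot)$ vanishes only at the $c_i$, with $q'(c_i)\ne0$ if $c_i=\pm1$ and $q''(c_i)>0$ otherwise.

### 2.2 Some technical preliminaries

**Lemma 2.3.** Suppose that Condition 2.1 holds. Let $\xi$ be finitely supported with $M(\xi)\in\mathcal M_0$, and let $y\in\operatorname{supp}\xi$ and $x\in X$ satisfy $g:=\psi(M(\xi),y)-\psi(M(\xi),x)>0$. Let $\gamma^*$ minimize
$$\varphi(\gamma):=\Psi\big(M(\xi)+\gamma(m(x)-m(y))\big)$$
over $[0,\xi(\{y\})]$. Then the following statements hold.

(i) A transfer of weight $\gamma\le\gamma^*$ from $y$ to $x$ changes each difference $\psi(\cdot,x')-\psi(\cdot,x'')$ by at most $\Lambda\gamma$.

(ii) Such a transfer decreases the criterion by at least $\frac g2\min\{\gamma,g/\Lambda\}$.

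(iii) If $\gamma^*<\xi(\{y\})$, then $\gamma^*\ge g/\Lambda$.

*Proof.* By convexity, $\varphi$ is nonincreasing on $[0,\gamma^*]$, so the matrices involved lie in $\mathcal M_0$. The difference in (i) equals $\langle\nabla\Psi(\cdot),m(x')-m(x'')\rangle$, which proves (i). In particular, $\varphi'(\gamma)\le-g+\Lambda\gamma$ on $[0,\gamma^*]$. Integration up to $\min\{\gamma,g/\Lambda\}$ yields (ii). In case (iii), we have $\varphi'(\gamma^*)\ge0$, and the claim follows. ∎

We will also use the elementary implication
$$H'\ge H+\frac{H^2}{C}\quad\Longrightarrow\quad\frac1H-\frac1{H'}\ge\frac1{C+H}\qquad(H,C>0).\tag{2.2}$$

## 3 Vertex-exchange algorithms to compute optimal designs

**Algorithm 3.1** (Böhning [3]). Input: a finitely supported design $\xi^0$. For $k=0,1,\dots$, perform the following steps.

1. Choose a *receiver* $x^k$ minimizing $\psi(M_k,\cdot)$ over $X$ and a *donor* $y^k$ maximizing it over $\operatorname{supp}\xi^k$. Terminate if $g_k:=\psi(M_k,y^k)-\psi(M_k,x^k)$ is zero.
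2. Compute a minimizer $\gamma_k^*$ of $\Psi(M_k+\gamma(m(x^k)-m(y^k)))$ over $\gamma\in[0,\xi^k(\{y^k\})]$.
3. Set $\gamma_k:=\gamma_k^*$ and $\xi^{k+1}:=\xi^k+\gamma_k(\delta_{x^k}-\delta_{y^k})$.

We call iteration $k$ *splitting* if $\gamma_k^*<\xi^k(\{y^k\})$. Only splitting iterations can enlarge the support.

**Algorithm 3.2** (safeguarded version). Proceed as in Algorithm 3.1, but in splitting iterations use $\gamma_k:=\min\{\gamma_k^*,\xi^k(\{y^k\})/2\}$.

For both algorithms, $(h_k)$ is nonincreasing, and $g_k\ge h_k$ by (2.1). In particular, they terminate only at optimal designs. The estimates below refer to the indices $k$ for which $\xi^k$ is generated.

### 3.1 A general sublinear convergence rate result

We divide a run of Algorithm 3.1 into consecutive *epochs*. An epoch ends with its first iteration that is splitting or whose donor was a receiver earlier in the same epoch. Let $H_t$ be the error after $t$ epochs.

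**Lemma 3.3.** Suppose that Condition 2.1 holds. The $t$-th epoch has at most $\min\{n_0+t,|X|+1\}$ iterations. If it is completed and $g$ is the smallest $g_k$ in it, then
$$H_{t-1}-H_t\ge\frac{g^2}{2\Lambda}.\tag{3.1}$$

*Proof.* An iteration that does not end the epoch empties its donor, and this donor has not yet been a receiver in the epoch. Such donors are therefore distinct support points of the design with which the epoch began. Since each epoch enlarges the support by at most one point, the bound on the length follows.

If the last iteration $j$ of the epoch is splitting, then (3.1) follows from Lemma 2.3(ii) and (iii). Otherwise $y^j=x^i$ for some earlier iteration $i$ of the epoch. As $x^i$ minimizes $\psi(M_i,\cdot)$, Lemma 2.3(i) gives
$$g\le\psi(M_j,x^i)-\psi(M_j,x^j)\le\psi(M_i,x^i)-\psi(M_i,x^j)+\Lambda\sum_{l=i}^{j-1}\gamma_l\le\Lambda\sum_{l=i}^{j-1}\gamma_l.$$
Hence $\sum_{l=i}^{j-1}\min\{\gamma_l,g/\Lambda\}\ge g/\Lambda$. Summing the estimate of Lemma 2.3(ii) proves (3.1). ∎

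**Theorem 3.4.** Suppose that Condition 2.1 holds. Then the iterates of Algorithm 3.1 satisfy
$$h_k\le(2\Lambda+h_0)\max\Big\{\sqrt{2/k},\ 2n_0/k\Big\}\qquad(k\ge1).$$

*Proof.* We may assume $h_k>0$. Let $t$ be the number of epochs completed in the first $k$ iterations. Since $g\ge H_t$ in (3.1), the implication (2.2) shows that every epoch increases the reciprocal of the error by at least $1/(2\Lambda+h_0)$. Thus
$$h_k\le H_t\le\frac{2\Lambda+h_0}{t+1}.$$
By Lemma 3.3, we also have $k\le(t+1)(n_0+t+1)$. Therefore $t+1\ge\min\{\sqrt{k/2},\,k/(2n_0)\}$. ∎

For the D-criterion, the dependence on the model can be removed.

**Corollary 3.5.** Suppose that Condition 2.1 holds with $\Psi=\Psi_0$. Let $\varepsilon>0$ and $T:=\lfloor32h_0+33d^2/\varepsilon\rfloor+1$. Then Algorithm 3.1 reaches $h_k\le\varepsilon$ within $T(n_0+T)$ iterations.

*Proof.* Write $v(M,x):=\operatorname{tr}(M^{-1}m(x))=d-\psi(M,x)$. Consider a completed epoch with final error $H>0$, and put $\eta:=H/(d+H)$.

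As a first step, we show that the epoch decreases the error by at least $\eta^2/8$. For an iteration $l$ in it, put $\kappa_l:=v(M_l,x^l)$. By (2.1), we have $\kappa_l\ge d+H$ and
$$v(M_l,y^l)\le d\le(1-\eta)\kappa_l.\tag{3.2}$$
Moreover, $0\le m(x)\le\kappa_lM_l$ for all $x$. A transfer of weight $\gamma$ thus leads to a matrix between $(1-\vartheta)M_l$ and $(1+\vartheta)M_l$, where $\vartheta:=\kappa_l\gamma$. For $\vartheta\le\eta/4$, the rate of decrease of the criterion with respect to $\vartheta$ is therefore at least
$$\frac1{1+\vartheta}-\frac{1-\eta}{1-\vartheta}\ge\frac\eta2.$$
With $\vartheta_l:=\kappa_l\gamma_l$, iteration $l$ hence gains at least $\frac\eta2\min\{\vartheta_l,\eta/4\}$, and $\vartheta_l\ge\eta/4$ if it is splitting.

It remains to show that $\sum_{l=i}^{j-1}\vartheta_l\ge\eta/4$ if the epoch ends with $y^j=x^i$. If this failed, we would have
$$\frac{v(M_j,x^i)}{v(M_j,x^j)}\ge\frac{v(M_i,x^i)}{v(M_i,x^j)}\prod_{l=i}^{j-1}\frac{1-\vartheta_l}{1+\vartheta_l}\ge1-\frac\eta2,$$
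contrary to (3.2).

As a second step, we count the epochs with $H>\varepsilon$. Those with $H\ge d$ gain at least $1/32$, so there are at most $32h_0$ of them. Those with $H<d$ gain at least $H^2/(32d^2)$. By (2.2), each of these increases the reciprocal error by at least $1/(33d^2)$, so there are at most $33d^2/\varepsilon$ of them. Lemma 3.3 finishes the proof. ∎

### 3.2 A linear convergence rate result

**Corollary 3.6.** Suppose that Condition 2.1 holds, that $X$ is finite with $|m(X)|\ge2$, and that $\Psi$ is $\mu$-strongly convex on $\mathcal M_0$ with $\mu>0$. Let $w>0$ be the pyramidal width [10] of $m(X)$, and put $\varrho:=\mu w^2/\Lambda$. Then the iterates of Algorithm 3.1 satisfy
$$h_k\le(1+\varrho)^{-t}h_0\qquad\text{for all }t\in\mathbb N\text{ and }k\ge t\min\{n_0+t,|X|+1\}.$$

*Proof.* Let $M^*$ be the optimal information matrix. Theorem 3 of [10] states that
$$g_k\ge w\,\frac{\langle\nabla\Psi(M_k),M_k-M^*\rangle}{|M_k-M^*|}$$
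whenever $M_k$ is not optimal. Together with the strong convexity estimate $h_k\le\langle\nabla\Psi(M_k),M_k-M^*\rangle-\frac\mu2|M_k-M^*|^2$, this gives
$$g_k^2\ge2\mu w^2h_k.\tag{3.3}$$
Lemma 3.3 now yields $H_{t-1}\ge(1+\varrho)H_t$ and bounds the lengths of the epochs. ∎

### 3.3 Convergence rates of the safeguarded algorithm

**Theorem 3.7.** Suppose that Condition 2.1 holds. Then the iterates of Algorithm 3.2 satisfy
$$h_k\le\frac{(4\Lambda+h_0)(n_0+1)}{k+1}.$$
Under the assumptions of Corollary 3.6, they also satisfy $h_k\le(1+\varrho/2)^{-\lfloor k/(n_0+1)\rfloor}h_0$.

*Proof.* Let $G$ be a nonnegative, nondecreasing function with $g_k\ge G(h_k)$ for all $k$. Call an atom of $\xi^k$ *heavy* if its weight is at least $G(h_k)/(2\Lambda)$, and *light* otherwise. This threshold does not increase with $k$.

After a splitting iteration, the donor and the receiver both weigh at least $\gamma_k^*/2$, so both are heavy by Lemma 2.3(iii). A non-splitting iteration can produce a light atom only by removing one. Hence there are never more than $n_0$ light atoms.

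Now let an epoch end also at any iteration with a heavy donor. The donors preceding the last iteration are then distinct atoms that were light when the epoch began. So every epoch has at most $n_0+1$ iterations.

If the last iteration $j$ is splitting or has a heavy donor, then $\gamma_j\ge G(h_j)/(2\Lambda)$ and Lemma 2.3(ii) applies. Otherwise the proof of (3.1) applies unchanged. In all cases,
$$H_{t-1}-H_t\ge G(H_t)^2/(4\Lambda).$$
The first assertion follows from (2.2) with $G(h):=h$. The second follows from (3.3) with $G(h):=(2\mu w^2h)^{1/2}$. ∎

Apart from Corollary 3.5, this section makes no use of the matrix structure. Its results hold equally for the pairwise Frank–Wolfe algorithm on the convex hull of a compact subset of a Hilbert space.

## 4 Lower bounds on the convergence rates

### 4.1 A model with three parameters

**Example 4.1.** On $[-1,1]$, consider the points $s_\pm:=\pm1$, $u_\pm:=\pm\frac12$, $o_\pm:=\pm\frac14$. They are the zeros of
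$$q(x):=(1-x^2)\big(x^2-\tfrac14\big)^2\big(x^2-\tfrac1{16}\big)^2\in[0,1].$$
We take the model $f(x,\theta):=\theta^\top r(x)$ with unit error variance, where $r(x):=\sqrt{3-q(x)}\,e(x)$ and $e$ is a smooth curve on the unit sphere of $\mathbb R^3$. Thus $m=rr^\top$ and $\operatorname{tr}m=3-q$.

We first prescribe $r$ at the six zeros. Choose $\alpha,\beta>0$ with $\alpha^2+10\beta^2=3$ and $\alpha^2\beta^2=1/50$, and set
$$r(u_\pm):=(\pm\sqrt2,1,0)^\top,\qquad r(s_\pm):=(\pm\alpha,3\beta,\beta)^\top.$$
Let $P_u$ and $P_s$ be the lower right $2\times2$ blocks of $m(u_\pm)$ and $m(s_\pm)$. Put
$$w_u:=\tfrac14\big(1-\tfrac{\alpha^2}{10}\big),\qquad R:=I_2-2w_uP_u-\tfrac1{10}P_s,\qquad Q:=\alpha^{-2}P_s-\tfrac12P_u.$$
Then $R\ge\frac15I_2$, while $Q$ is indefinite. So there is an orthonormal basis $b_+,b_-$ of $\mathbb R^2$ in which $R^{-1/2}QR^{-1/2}$ is not diagonal. Let $r(o_\pm)$ be the positive multiple of $(0,R^{1/2}b_\pm)$ of length $\sqrt3$.

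Give the weights $1/20$, $w_u$ and $|R^{1/2}b_\pm|^2/3$ to $s_\pm$, $u_\pm$ and $o_\pm$, respectively. The resulting measure $\xi^*$ has $M(\xi^*)=I$, and taking traces shows that it is a design.

We now let $e$ be any smooth curve through the six prescribed points with two further properties:

- It is constant near $s_\pm$.
- Near $u_\pm$, it has the form $(\cos\phi,\sin\phi,0)^\top$ with $\phi'(u_\pm)=-\sqrt2\,q''(u_\pm)$.

Define
$$A:=m(u_+)-m(u_-),\qquad B:=m(s_+)-m(s_-),\qquad S:=\tfrac12\big(m(s_+)+m(s_-)\big).$$
Then $\langle A,m\rangle=4\sqrt2\,r_1r_2$ and $\langle B,m\rangle=4\alpha\beta\,r_1(3r_2+r_3)$. For $\sigma,\pi\in\mathbb R$, put
$$Z:=\tfrac54(\sigma A+\pi B),\qquad W:=10\sigma+3\pi,\qquad Y:=3\sigma+\pi.$$
Direct substitution gives $\langle S,A\rangle=\langle S,B\rangle=0$ and
$$\langle Z,m(u_\pm)\rangle=\pm W,\quad\langle Z,m(s_\pm)\rangle=\pm Y,\quad\langle Z,m(o_\pm)\rangle=0,\quad\langle Z,m'(u_\pm)\rangle=-q''(u_\pm)W.\tag{4.1}$$

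The six matrices $m(s_\pm),m(u_\pm),m(o_\pm)$ form a basis of the symmetric $3\times3$ matrices. Indeed, $A$ and $B$ span the entries $(1,2)$ and $(1,3)$. The four matrices $S$, $m(u_+)+m(u_-)$, $m(o_\pm)$ vanish in these entries, and they are independent by the choice of $b_\pm$.

We consider criteria satisfying Condition 2.1(ii) and, for some $\lambda>0$,
$$\nabla\Psi(M)=-I+\lambda(M-I)+O(|M-I|^2)\qquad(M\to I).\tag{4.2}$$
Examples are $\Psi_0$ with $\lambda=1$, the criteria $\operatorname{tr}(M^{-p})/p$ with $\lambda=p+1$, and $\frac12|M-2I|^2$ with $\lambda=1$. For each of them, $\psi(I,\cdot)=q$, the design $\xi^*$ is the unique optimal design, and Condition 2.2 holds.

### 4.2 Sharpness of the sublinear convergence rate

**Theorem 4.2.** Suppose that $m$ is as in Example 4.1 and that $\Psi$ satisfies Condition 2.1(ii) and (4.2). Then there are $c,C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $X$ be a closed subset of $[-1,1]$ that contains $\pm1$ and meets every closed subinterval of length $\varepsilon^2$. Then there is a seven-point design $\xi^0$ on $X$ with $h_0\le C\varepsilon$ such that every run of Algorithm 3.1 from $\xi^0$ satisfies
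$$h_k>\varepsilon\qquad(0\le k\le c\,\varepsilon^{-2}).$$

*Proof.* We take a large constant $K$, let $\varepsilon$ be small in terms of $K$, and put
$$\omega:=\frac{5\varepsilon}{4\lambda},\qquad\tau:=K\varepsilon,\qquad n:=\Big\lfloor\frac1{K^2\varepsilon}\Big\rfloor.$$
All constants in $O(\cdot)$ depend only on $m$ and $\Psi$, and not on $K$ or the iteration. A term $O(\varepsilon)$ is therefore as small a fraction of $\tau$ as we wish.

*As a first step, we define the initial design.* Let $E$ be the symmetric matrix with
$$\langle E,m(u_\pm)\rangle=\mp2,\qquad\langle E,m(s_\pm)\rangle=-7,\qquad\langle E,m(o_\pm)\rangle=0.$$
Put $t_\pm:=-\langle E,m'(u_\pm)\rangle/q''(u_\pm)$ and
$$U_\pm:=\{u_\pm+\varepsilon(t_\pm+z):|z|\le30\}.$$
We call $z$ the *position* of a point of $U_\pm$. Choose the following seven points of $X$:

- two *sources* $v_\pm=s_\pm+O(\varepsilon)$ with $q(v_\pm)=14\varepsilon+O(\varepsilon^2)$;
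- two *anchors* $a_\pm\in U_\pm$ at the positions $\pm22+O(\varepsilon)$;
- two points $o_\pm+O(\varepsilon^2)$;
- a *carrier* in $U_+$ at the position $-22-10\tau+O(\varepsilon)$.

Give the carrier the weight $(2+\tau)\omega$. Choose the other six weights so that the total information matrix equals $I+(\varepsilon/\lambda)E+\omega(A+4B)$. By the basis property in Example 4.1, this is possible with weights within $O(\varepsilon)$ of those of $\xi^*$.

Let $\xi^0$ be this measure normalized to mass one. The carrier then weighs $(2+\tau+O(\varepsilon))\omega$, and there is a $\nu=O(\varepsilon)$ with
$$M_0=(1+\nu)I+(\varepsilon/\lambda)E+\omega(A+4B)+O(\varepsilon^2).$$
In particular, $h_0=O(\varepsilon)$.

*As a second step, we compute the sensitivity function on a family of designs.* Consider a design $\xi$ obtained from $\xi^0$ by three changes. A weight $\rho_+$ is moved from $v_-$ to $s_+$. A weight $\rho_-$ is moved from $v_+$ to $s_-$. The weight of the carrier is redistributed over finitely many points of $U_+\cup U_-$ other than the anchors, which we call the *mobile atoms*. Set
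$$\sigma:=1-\frac{\text{mobile weight in }U_-}{\omega},\qquad\pi:=4+\frac{\rho_+-\rho_-}{\omega},\qquad\rho:=\rho_++\rho_-.$$
We call $\xi$ *admissible* if $|\pi|\le5$, and we define $Z,W,Y$ from $\sigma,\pi$ as in Example 4.1.

Since $e$ is constant near the endpoints, $m(v_\pm)=(1-\frac{14}3\varepsilon)m(s_\pm)+O(\varepsilon^2)$. Also, the mobile atoms have total weight $O(\varepsilon)$ and lie within $O(\varepsilon)$ of $u_\pm$. Using $m(s_\pm)=S\pm B/2$, we obtain for every admissible design
$$M(\xi)=(1+\nu)I+(\varepsilon/\lambda)F+O(\varepsilon^2),\qquad F:=E+Z+\tfrac{14}3\lambda\rho S.$$
By (4.2), the function $\psi(M(\xi),\cdot)/\varepsilon$ therefore differs by an additive constant from the *score*
$$b(x):=(1-\lambda\nu)\frac{q(x)}\varepsilon+\langle F+O(\varepsilon),m(x)\rangle,\tag{4.3}$$
where the matrix $O(\varepsilon)$ does not depend on $x$. We draw three conclusions.

(a) Outside fixed small neighborhoods of the zeros of $q$, the score is of order $1/\varepsilon$. Near $s_\pm$, it is strictly monotone and smallest at $s_\pm$. Near each interior zero, it is strictly convex with a local minimizer at distance $O(\varepsilon)$. So every receiver is either $s_\pm$ or lies within $\varepsilon^2$ of one of these four local minimizers.

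On $U_\pm$, we have $b''=(1+O(\varepsilon))q''(u_\pm)/\varepsilon$. By (4.1) and the choice of $t_\pm$, the local minimizer near $u_\pm$ has the position
$$W+\kappa_\pm\rho+O(\varepsilon),\tag{4.4}$$
where $\kappa_\pm:=-\frac{14}3\lambda\langle S,m'(u_\pm)\rangle/q''(u_\pm)$. The same formula holds for a receiver near $u_\pm$.

(b) Up to errors $O(\rho+\varepsilon)$, the score equals $\pm(W-2)$ on $U_\pm$, $-7\pm Y$ at $s_\pm$, $7\pm Y$ at $v_\pm$, and $0$ within $O(\varepsilon)$ of $o_\pm$. At four particular values of $(\sigma,\pi)$, this gives the following table.

| $(\sigma,\pi)$ | $U_+$ | $U_-$ | $s_+$ | $s_-$ | $v_+$ | $v_-$ | $o_\pm$ | donor → receiver |
|---|---|---|---|---|---|---|---|---|
| $(1,4)$ | 20 | −20 | 0 | −14 | 14 | 0 | 0 | $U_+\to U_-$ |
| $(-1,4)$ | 0 | 0 | −6 | −8 | 8 | 6 | 0 | $v_+\to s_-$ |
| $(-1,-4)$ | −24 | 24 | −14 | 0 | 0 | 14 | 0 | $U_-\to U_+$ |
| $(1,-4)$ | −4 | 4 | −8 | −6 | 6 | 8 | 0 | $v_-\to s_+$ |

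In each row, the largest and the smallest entry differ from all others by at least $2$. For large $K$, the last column is thus correct whenever $\rho=O(1/K)$ and $(\sigma,\pi)$ is within $O(1/K)$ of the listed value.

(c) Because $S$ is orthogonal to $A$ and $B$, the term with $\rho$ cancels in the following differences, where $x_\pm\in U_\pm$:
$$b(x_+)-b(x_-)=2(W-2)+O(\varepsilon),\qquad b(v_\pm)-b(s_\mp)=2(7\pm Y)+O(\varepsilon).\tag{4.5}$$
During a transfer, the derivative of the criterion is $\varepsilon$ times the score of the receiver minus that of the donor. By convexity, the signs in (4.5) therefore determine the line searches.

*As a third step, we show that the algorithm performs $n$ rounds of four phases each.* We claim that the following statements hold at the beginning of round $j\le n$.

1. The design is admissible with $\sigma=1$, $\pi=4+O(\varepsilon)$ and $\rho=:\rho_j\le18(j-1)\omega$.
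2. The mobile atoms lie in $U_+$ at positions in $[-23,-21]$. We call the rightmost one the carrier and the others *grains*.
3. Every grain weighs between $\tau\omega/2$ and $3\tau\omega$. Their total weight $D_j\omega$ satisfies $(j-1)\tau/2\le D_j\le2(j-1)\tau$.
4. The carrier has the position $z_j=-22+\kappa_+\rho_j+10(D_j-\tau)+O(\varepsilon)$.

For $j=1$, this holds by construction. Assume it for $j$, and note that $D_j\le2/K$ and $\rho_j=O(K^{-2})$. In particular, each source still weighs nearly $1/20$.

*Phase 1.* Until the carrier is moved, we have $1-D_j\le\sigma\le1$, so the first row of the table applies. By (4.4), the local minimizer in $U_+$ has a position in $[21,23]$. Hence the mobile atoms have larger scores than the anchor $a_+$, and their scores decrease strictly from left to right. They become donors in this order, with the carrier last.

By (4.5), the score difference between donor and receiver is $20(\sigma+1)+O(\varepsilon)$. So every grain is transferred completely. A complete transfer of the carrier would lead to $\sigma=-1-\tau+O(\varepsilon)$, where this difference is negative. Its transfer therefore stops at $\sigma=-1+O(\varepsilon)$. It leaves a *fragment* at the position $z_j$, of weight $\tau_j\omega$ with
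$$\tau_j=\tau+O(\varepsilon)\in[\tau/2,3\tau/2].$$

By (4.4), an atom that is preceded in this phase by the total weight $D\omega$ arrives in $U_-$ at the position
$$22+\kappa_-\rho_j-10D+O(\varepsilon)\in[21,23].$$
Successive values of $D$ differ by at least $\tau/2$. So the atoms arrive at distinct points, ordered from right to left.

*Phase 2.* The second row applies. The score difference between $v_+$ and $s_-$ is $2(\pi+4)+O(\varepsilon)$. One iteration thus moves a weight of at most $9\omega$ and leads to $\pi=-4+O(\varepsilon)$.

*Phase 3.* Until the carrier is moved back, the third row applies and the local minimizer in $U_-$ has a position in $[-23,-21]$. The mobile atoms in $U_-$ thus have larger scores than $a_-$ and become donors from right to left, again with the carrier last. The score difference is $2(14-10\sigma)+O(\varepsilon)$, which is positive for all $\sigma\le1$. Hence all transfers are complete, and the phase ends with $\sigma=1$ exactly.

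Since $\rho=\rho_j+O(\varepsilon)$, an atom preceded in this phase by the weight $D\omega$ arrives in $U_+$ at the position
$$-22+\kappa_+\rho_j+10D+O(\varepsilon)=z_j+10(D-D_j+\tau)+O(\varepsilon).\tag{4.6}$$
These positions lie in $[-23,-21]$ and increase strictly. The carrier has $D=D_j$, so it arrives strictly to the right of the fragment and of all grains.

A grain of weight $\zeta\omega$ has $D\le D_j-\zeta$. By (4.6), it can land on the fragment only if $\zeta\le\tau+O(\varepsilon)\le3\tau/2$. Thus the fragment either becomes a new grain or merges with one grain into an atom of weight at most $3\tau\omega$. In both cases, $D_{j+1}=D_j+\tau_j$.

*Phase 4.* The fourth row applies. The score difference between $v_-$ and $s_+$ is $2(4-\pi)+O(\varepsilon)$. One iteration moves a weight of at most $9\omega$ and leads to $\pi=4+O(\varepsilon)$.

This proves statements 1–3 for $j+1$. Statement 4 follows from the left-hand side of (4.6), because $D_j=D_{j+1}-\tau+O(\varepsilon)$ and $\rho_{j+1}=\rho_j+O(\varepsilon)$.

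The error constants do not grow with $j$. Indeed, Phase 4 derives the estimate for $\pi$ from (4.5) and the exact identity $\sigma=1$ alone, and the estimate for $z_{j+1}$ does not use the one for $z_j$.

*As a fourth step, we count.* By statement 3, round $j$ begins with at least $(j-1)/6$ grains, and each is moved twice. So round $j$ has at least $j/3$ iterations, and the $n$ rounds have at least $n^2/6\ge c\varepsilon^{-2}$ iterations.

Throughout these rounds, convexity gives
$$\Psi(M_k)-\Psi(I)\ge\int q\,\mathrm d\xi^k\ge\big(14\varepsilon-O(\varepsilon^2)\big)\big(\tfrac1{10}-O(K^{-2})-O(\varepsilon)\big)\ge\tfrac65\varepsilon.$$
Moving the support points of $\xi^*$ into $X$ shows that $\Psi^*\le\Psi(I)+O(\varepsilon^2)$. Hence $h_k>\varepsilon$. ∎

Theorems 3.4 and 4.2 together prove (1.2). The conclusion extends to every $\Psi_p$ with $0<p<\infty$. Indeed, $\Psi_p$ is a smooth function of $\operatorname{tr}(M^{-p})/p$ with positive derivative, so it produces the same iterates and comparable errors.

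On an equidistant grid with $N$ points, the theorem gives a start from which Algorithm 3.1 needs at least a constant multiple of $N$ iterations to reach the error $N^{-1/2}$. From the same start, the vertex-direction algorithm and Algorithm 3.2 need $O(\sqrt N)$ iterations.

### 4.3 A lower bound for all nondegenerate problems

The algorithms of Fedorov and Atwood have updates of the form $\xi^{k+1}=(1-\gamma_k)\xi^k+\gamma_k\delta_{x^k}$. Here $\gamma_k$ comes from an exact line search over an interval containing $0$, and it may be negative in Atwood's case. We use no other property of these algorithms.

**Theorem 4.3.** Suppose that Conditions 2.1(i), (ii) and 2.2 hold. Then there is a $c>0$ such that, for all small $\varepsilon>0$, some design $\xi^0$ with at most $2s$ support points and $h_0\le2\varepsilon$ has the following property. When started from $\xi^0$, the algorithms of Fedorov and Atwood and Algorithms 3.1 and 3.2 all satisfy
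$$h_k\ge\varepsilon/2\qquad(0\le k\le c/\varepsilon).$$

*Proof.* As a first step, we construct $\xi^0$. Replace each endpoint in $\operatorname{supp}\xi^*$ by the nearby point with $q=\varepsilon$. Replace each interior $c_i$ by the two nearby points with $q=\varepsilon$, dividing its weight so that their barycenter is $c_i$. We call the new points *sources*. Their weights are bounded below independently of $\varepsilon$, and Taylor's formula shows that the information matrix is $M^*+O(\varepsilon)$.

Then move the weight $K\varepsilon$ from a source near $c_1$ to one near $c_2$. Since the Hessian is positive definite, a large fixed $K$ ensures
$$\psi(M_0,c_2)-\psi(M_0,c_1)\ge\varepsilon.\tag{4.7}$$
We still have $M_0=M^*+O(\varepsilon)$ and $\int q\,\mathrm d\xi^0=\varepsilon$. Thus $h_0=\varepsilon+O(\varepsilon^2)$.

As a second step, we bound the total weight moved. All iterates stay in a small neighborhood of $M^*$, on which $\Psi$ is strongly convex. So there is an $a>0$ with
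$$h_k\ge\int q\,\mathrm d\xi^k+a|M_k-M^*|^2,\tag{4.8}$$
and every exact line search gains at least $a|M_{k+1}-M_k|^2$.

Fix a small $\delta\in(0,\frac12)$. Suppose that the first $k$ iterations use exact line searches and satisfy
$$|M_{l+1}-M_l|\ge a'|\gamma_l|\tag{4.9}$$
with a constant $a'>0$. Then $\sum_{l<k}\gamma_l^2=O(\varepsilon)$. By the Cauchy–Schwarz inequality, $\sum_{l<k}|\gamma_l|\le\delta$ as long as $k\le c/\varepsilon$, where $c$ is a small multiple of $\delta^2$. The sources then retain a total weight of at least $1-\delta$, and (4.8) yields
$$h_k\ge(1-\delta)\varepsilon,\qquad|M_k-M^*|=O(\sqrt{\delta\varepsilon}).\tag{4.10}$$

For the algorithms of Fedorov and Atwood, (4.9) holds because $M^*\notin m(X)$. Indeed, $m(x)=M^*$ would imply $q(x)=0$ and so contradict the independence of the $m(c_i)$. This proves the theorem for these two algorithms.

As a third step, we treat the exchange algorithms. Assign each $x\in X$ to a nearest $c_i$, so that $|x-c_i|^2=O(q(x))$. Whenever (4.10) holds,
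$$\psi(M_k,x)-\psi(M_k,c_i)=q(x)+O\big(\sqrt{\delta\varepsilon\,q(x)}\big).\tag{4.11}$$
Every receiver therefore has $q(x)=O(\delta\varepsilon)$. For small $\delta$, the difference (4.11) lies in $[0.9\varepsilon,1.1\varepsilon]$ at the sources. It lies in $[-0.1\varepsilon,0.1\varepsilon]$ at the current and all earlier receivers.

We show by induction that $g_k\ge1.7\varepsilon$ and that the hypotheses of the second step hold for all $k\le c/\varepsilon$. For $k=0$, this follows from (4.7). Suppose that it holds for $k$ and that $k+1\le c/\varepsilon$.

Since all sources are still present, the donor is a source, say near $c_i$. The receiver belongs to some $c_j\ne c_i$, because otherwise $g_k\le1.2\varepsilon$. So $|m(x^k)-m(y^k)|$ is bounded below, which gives (4.9) and $\gamma_k^*=O(\sqrt\varepsilon)$. Hence $\gamma_k^*$ is less than half the donor's weight, and both algorithms take $\gamma_k=\gamma_k^*$.

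Thus (4.10) holds for $k+1$, and the line search ends with $\psi(M_{k+1},x^k)=\psi(M_{k+1},y^k)$. It follows that
$$\psi(M_{k+1},c_j)-\psi(M_{k+1},c_i)\ge0.8\varepsilon.$$
Comparing a source near $c_j$ with the point $c_i$ gives $g_{k+1}\ge1.7\varepsilon$. This completes the induction, and (4.10) proves the theorem. ∎
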